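# How Surprising Must a Surprise Bag Be? Tight Bounds for Opaque Selling with Short Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.**

A surprise bag lets a retailer sell now and choose the contents at closing time. We ask how much of this freedom the retailer needs. In the dual-channel model of Feng, Lee, Lyu, and Zheng, without bag-composition constraints, we require each bag to be sold with a list of at most $k$ products, one of which must be delivered. Under their productwise profitability assumption, we study the worst-case relative profit gain $g_k$ of unrestricted bags over such lists. Let $\kappa\in[0,1]$ be the waste cost divided by the bag reward. We show that $g_1=g_2=1+\kappa$, whereas $g_3\le 0.99(1+\kappa)$. A second candidate therefore does nothing for the worst case, but a third does. For general $k$, we prove that
$$g_k=\max\Big\{\kappa,\ \frac{\ln k-2\ln\ln k+O(1)}{k}\Big\}.$$
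In particular, if waste is costly, then $g_k$ equals $\kappa$ exactly for all large $k$. If demands are independent across products and periods and the inventory has at least $k^2$ units, the second term becomes $\Theta(1/k)$ and the first is unchanged.

## 1. Introduction

A bakery that sells a surprise bag at noon promises some item at closing. It need not say which one, so it can keep serving regular customers and fill the bag from what they leave behind. The buyer bears the uncertainty, and may have good reasons to want less of it. A natural compromise is a bag that names a few candidates, such as "a croissant, a muffin, or a bagel."

Feng et al. [2026] formulate the retailer's problem of dividing inventory between regular sales and surprise bags. They compare *immediate assignment* (IA), which fixes a bag's product at the time of sale, with *deferred assignment* (DA), which leaves it open until closing. They give sufficient conditions for DA to be strictly more profitable, and they compute gains of up to roughly one percent on small symmetric instances. IA and DA are the two ends of a scale: the first names one candidate, and the second names the whole store. We study the scale itself.

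*How many candidates must a surprise bag be allowed to name in order to retain the value of deferred assignment?*

Earlier work suggests that two should be nearly enough. Elmachtoub et al. [2019] find that two-product opaque offers give inventory savings of the same order as full opacity, and Jordan and Graves [1995] reach a similar conclusion for manufacturing networks. The surprise-bag model differs in two respects. A bag order can never be cancelled, and a displayed unit goes to any regular customer who asks for it. The retailer must therefore withhold enough stock in advance to honor every list under every possible demand. These features change the answer.

### 1.1. Our Contributions

We define the *opacity premium* $g_k(\kappa)$ as the worst-case relative gain of the best DA policy over the best policy with lists of length at most $k$. As in the DA–IA comparison of Feng et al. [2026], there are no composition constraints. All bounds on the premium use their assumption that each product at least breaks even in the regular channel.

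**The shortlist policy and the premium.** We convert any DA policy into one that uses short lists. The new policy sells the same number of bags in every period and loses, in expectation, at most a fraction $(\ln k-2\ln\ln k+O(1))/k$ of each product's regular sales. Its lists do not depend on prices or on the demand distribution. The main difficulty is that neither the final number of bags nor the set of leftovers is known when a list is announced. We construct one sequence of lists that works for all of these outcomes. Together with matching instances, this determines the premium up to $O(1/k)$ (Theorem 1). When $\kappa>0$ and $k$ is large, it determines the premium exactly.

**Two candidates versus three.** The reservation policy of Feng et al. [2026] assigns products immediately, so their competitive ratio implies $g_1\le1+\kappa$. We show that this bound is tight, and that it remains tight with two candidates. The instance has single-unit products and only two regular customers. Three candidates give a strictly better guarantee, because lists of length three can simulate a superconcentrator (Theorem 2).

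**Independent demand.** Independence does not make deferral unimportant. With independent but time-varying demands, DA can still earn arbitrarily close to $2+\kappa$ times as much as IA, and the premium stays at least $\kappa$ for every $k$. Independence does remove the logarithm, provided the inventory has at least $k^2$ units (Theorem 3).

Section EC.1 discusses related work and the origins of the combinatorial tools.

## 2. Preliminaries

We use the model of Feng et al. [2026] without composition constraints. There are $N$ products and $T$ periods. Product $i$ starts with $q_i\ge1$ units, and $Q\triangleq\sum_i q_i$. Regular demands $d_{i,t}\in\mathbb N$ have a known joint distribution, which may be arbitrarily correlated.

In period $t$, the retailer first displays $x_{i,t}\le X_i$ units of each product from its remaining stock and sells $y_t\le Y$ bags. It then observes the period's demands and sells $\min\{d_{i,t},x_{i,t}\}$ units of product $i$. After period $T$, each bag must receive one remaining unit. This requirement holds for every demand path of positive probability and every outcome of the policy's randomization. An online policy that meets it is a *DA policy*.

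A regular sale of product $i$ earns $r_i$, a bag earns $s>0$, and a discarded unit costs $w$, where $r_i>s\ge w\ge0$. Let $\kappa\triangleq w/s$. We scale money so that $s+w=1$, which gives
$$\frac1{1-w}=1+\kappa,\qquad R_i\triangleq r_i+w>1.$$
Let $S_i$ be a policy's total regular sales of product $i$, and let $B_t\triangleq y_1+\dots+y_t$. Its expected profit is
$$A+Z-wQ,\qquad\text{where}\quad A\triangleq\sum\nolimits_iR_i\,\mathbb E[S_i],\quad Z\triangleq\mathbb E[B_T].\tag{1}$$

The *regular-only* policy RO sells no bags and displays as much as possible. It sells $\chi_i\triangleq\min\{q_i,\sum_t\min\{d_{i,t},X_i\}\}$ units of product $i$, and every policy has $S_i\le\chi_i$. Write $A^{\rm RO}\triangleq\sum_iR_i\mathbb E[\chi_i]$.

ASSUMPTION 1 **(Productwise profitability; Feng et al., 2026).** *$R_i\,\mathbb E[\chi_i]\ge wq_i$ for every $i\in[N]$.*

DEFINITION 1 ($k$-LIST POLICY). A $k$-list policy is a DA policy that announces a set of at most $k$ products for each bag when the bag is sold, and always fills the bag with a product from that set.

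The bag reward and the demand distribution do not depend on the lists. Let $V^{(k)}$ and $V^{\rm DA}$ be the optimal expected profits of $k$-list and DA policies. Then $V^{(1)}\le V^{(2)}\le\dots\le V^{(N)}=V^{\rm DA}$, and $V^{(1)}$ is the optimal IA profit.

DEFINITION 2 (OPACITY PREMIUM). The premium $g_k(\kappa)$ is the least $g\ge0$ such that $V^{\rm DA}\le(1+g)V^{(k)}$ on every instance that satisfies Assumption 1 and has $w/s=\kappa$.

## 3. The Shortlist Policy

The policy withholds a small reserve and otherwise imitates a given DA policy. We first state what the lists must achieve, then implement them, and finally show that the resulting guarantee is tight.

### 3.1. Planning the Lists

Number the physical units $1,\dots,Q$. We say that sets $E_1,\dots,E_B$ can be *filled from* $H$ if there are distinct $e_1,\dots,e_B\in H$ with $e_j\in E_j$ for all $j$.

DEFINITION 3 (LIST PLAN). A $k$-list plan on $[Q]$ with reserve $u$ is a sequence $E_1,\dots,E_Q\subseteq[Q]$ with $|E_j|\le k$ such that, whenever $[u]\subseteq H\subseteq[Q]$, the sets $E_1,\dots,E_{|H|}$ can be filled from $H$.

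Thus, as long as the reserve is intact, the retailer only has to keep as many units as it has sold bags. Let $u_k(Q)$ be the smallest reserve of any plan, and set
$$\eta_k\triangleq\sup\nolimits_{Q\ge1}u_k(Q)/Q.$$
The plan $E_j=\{j\}$ with $u=Q$ shows that $\eta_k\le1$.

LEMMA 1 **(Plans with a small reserve).** *As $k\to\infty$, $\ \eta_k\le(\ln k-2\ln\ln k+O(1))/k$.*

*Proof sketch.* Each list has two parts. About $\sqrt k$ entries lie in the reserve, and they ensure Hall's condition for small sets of bags. The other entries are spread over the whole inventory, with consecutive bags receiving disjoint random sets. They ensure Hall's condition for large sets of bags, in all prefixes at once. Section EC.2.1 contains the complete proof. □

### 3.2. Implementing the List Plan

**Algorithm 1: Shortlist Policy**

*Input:* a DA policy $\pi$ and a $k$-list plan with reserve $u$.

1. Number the units by a uniformly random bijection with $[Q]$, and withhold units $1,\dots,u$.
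2. Simulate $\pi$ on the observed demands.
3. When $\pi$ displays $x_{i,t}$ units of product $i$, display that many of its unreserved units, or all that remain if there are fewer. Display and sell lower-numbered units first.
4. When $\pi$ sells its $j$th bag, sell a bag that lists the products of the units in $E_j$.
5. After period $T$, fill the bags by a matching.

LEMMA 2. *Algorithm 1 is a feasible $k$-list policy. Its expected profit is at least that of $\pi$ minus $(u/Q)A$, where $A$ is given by (1) for $\pi$.*

*Proof.* Let $u_i$ be the number of reserved units of product $i$. In each period, the algorithm sells as many units of product $i$ as $\pi$ does, until its $q_i-u_i$ unreserved units run out. Its total sales are therefore
$$\min\{S_i,\ q_i-u_i\}\ \ge\ S_i\,(1-u_i/q_i),\tag{2}$$
where the inequality uses $S_i\le q_i$. The set $H$ of its leftover units contains $[u]$. Since $\pi$ is feasible, $|H|\ge Q-\sum_iS_i\ge B_T$. By Definition 3, all bags can be filled.

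The number $u_i$ is independent of $S_i$ and has mean $uq_i/Q$. Taking expectations in (2) and applying (1) gives the profit bound. □

### 3.3. Worst-Case Performance

The loss in Lemma 2 is proportional to $A$, which can be much larger than profit when waste is costly. The next lemma shows that IA already performs well in that case.

LEMMA 3. *Suppose Assumption 1 holds, and let $A$ and $Z$ be given by (1) for an optimal DA policy. Then*
$$V^{\rm DA}\le(1+\kappa)V^{(1)}\qquad\text{or}\qquad\max\{A,Z\}\le(1+\kappa)V^{(1)}.$$

*Proof.* Let $a\triangleq A^{\rm RO}/Q\ge w$ and $z\triangleq Z/Q$. Fix $\xi\in[0,z]$, and draw $M\in\{\lfloor\xi Q\rfloor,\lceil\xi Q\rceil\}$ with mean $\xi Q$. Since $Z\le\min\{Q,TY\}$, also $M\le\min\{Q,TY\}$. Withhold $M$ uniformly random units, sell them in bags with one-product lists, and run RO on the other units. By (2) with $\chi_i$ in place of $S_i$,
$$V^{(1)}/Q\ \ge\ f(\xi)\triangleq(1-\xi)a+\xi-w=(1-\xi)(a-w)+(1-w)\xi.$$
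If $z<w$, then $f(z)\ge(1-w)(a-w+z)\ge(1-w)V^{\rm DA}/Q$. If $z\ge w$, then $f(w)=(1-w)a\ge(1-w)A/Q$ and $f(z)\ge(1-w)Z/Q$. □

PROPOSITION 1. *For all $k\ge1$ and $\kappa\in[0,1]$, $\ g_k(\kappa)\le\max\{\kappa,(1+\kappa)\eta_k\}$.*

*Proof.* In the first case of Lemma 3, $V^{\rm DA}\le(1+\kappa)V^{(k)}$. In the second, Lemma 2 gives $V^{\rm DA}-V^{(k)}\le\eta_kA\le(1+\kappa)\eta_kV^{(k)}$. □

The lower bounds in this section and the next come from one family of instances.

EXAMPLE 1 (UNKNOWN LEFTOVERS). Let $1\le B<N$ and $a\in[w,1]$ with $a>0$. The instance $I(N,B,a)$ has one period, $N$ products with $q_i=X_i=1$, and bag cap $Y=B$. With probability $\delta$, a uniformly random set of $N-B$ products receives one customer each. Otherwise, there is no demand. Set $R_i=aN/(\delta(N-B))$, with $\delta\in(0,1]$ chosen so that $R_i>1$. Each displayed product contributes $a$ to $A$, so Assumption 1 holds.

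A DA policy can display everything and sell $B$ bags. Hence $V^{\rm DA}=(a-w)N+B$. Now fix the random seed of a $k$-list policy, and suppose that it sells $b$ bags and withholds the product set $U$. Its expected profit falls short of $V^{\rm DA}$ by
$$a|U|+B-b.\tag{3}$$
Any $N-B$ products can be demanded together. Consequently,
$$\text{bags whose lists jointly cover at most }N-B\text{ products can be filled from }U.\tag{4}$$

THEOREM 1 **(The opacity premium).** *There is an absolute constant $C$ such that, for all $k\ge3$ and $\kappa\in[0,1]$,*
$$\max\Big\{\kappa,\frac{\ln k-2\ln\ln k-C}{k}\Big\}\ \le\ g_k(\kappa)\ \le\ \max\Big\{\kappa,\frac{\ln k-2\ln\ln k+C}{k}\Big\}.$$
*In particular, for each $\kappa>0$, $g_k(\kappa)=\kappa$ for all sufficiently large $k$.*

*Proof.* We first show that $g_k(\kappa)\ge\kappa$. Assume $w>0$ and take $I(k+1,1,w)$, where $V^{\rm DA}=1$. By (4), $|U|\ge b$, so the shortfall (3) is at least $w$. Thus $V^{(k)}\le1-w=1/(1+\kappa)$.

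Proposition 1 gives $g_k\le2$. By enlarging $C$, we may therefore assume that $k$ is large. If $(1+\kappa)\eta_k>\kappa$, then $\kappa<2\eta_k$ and $(1+\kappa)\eta_k\le\eta_k+2\eta_k^2$. The upper bound now follows from Proposition 1 and Lemma 1, since $\eta_k^2=O(1/k)$.

The remaining lower bound uses Example 1 with $B/N$ close to $(\ln^2k)/k$. It is proved in Section EC.2.2. □

REMARK 1 (THE ROLE OF MARGINS). The term $\kappa$ comes from retailers whose regular channel barely breaks even. If RO earns at least $\mu A^{\rm RO}$ for some $\mu>0$, then Lemma 2 gives $V^{\rm DA}\le(1+\eta_k/\mu)V^{(k)}$ for every $\kappa$.

## 4. Value of the Second and Third Candidates

Theorem 1 says little about very short lists. We now identify the first list length that improves on IA in the worst case.

THEOREM 2 **(Two candidates versus three).** *For every $\kappa\in[0,1]$,*
$$g_1(\kappa)=g_2(\kappa)=1+\kappa,\qquad g_3(\kappa)\le0.99\,(1+\kappa).$$

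The proof uses one published result. An *$n$-superconcentrator* is a directed acyclic graph with $n$ inputs and $n$ outputs in which, for every $\ell\le n$, any $\ell$ inputs can be joined to any $\ell$ outputs by $\ell$ vertex-disjoint paths. Pippenger [1977] proved that, for every $n$, there is one with at most $40n$ edges.

*Proof.* **Two candidates.** Proposition 1 gives $g_2\le g_1\le1+\kappa$. For the reverse inequality, take $I(N,N-2,1)$ with $\delta=1$, so exactly two customers arrive. We claim that every 2-list policy has $b\le|U|$.

By (4), every list meets $U$. Form a multigraph on $U$ whose edges are the lists contained in $U$, with one-product lists as loops. Call the other lists *mixed*. A mixed list consists of one product in $U$ and one displayed product.

Consider a connected component with vertex set $K$. Let it have $e_K\ge|K|-1$ edges and meet $m_K$ mixed lists. If $e_K+m_K>|K|$, then also $e_K+\min\{m_K,2\}>|K|$. The two customers may buy the displayed products of $\min\{m_K,2\}$ of these mixed lists. More than $|K|$ bags must then be filled from $K$, which is impossible. Hence $e_K+m_K\le|K|$, and summing over components proves the claim.

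By (3), $V^{(2)}\le(1-w)N$, whereas $V^{\rm DA}=(1-w)N+N-2$. Letting $N\to\infty$ gives $g_2\ge1/(1-w)=1+\kappa$.

**Three candidates.** Since $\kappa\le0.99(1+\kappa)$, Proposition 1 reduces the claim to $\eta_3\le0.99$. The case $Q=1$ needs no reserve, so let $Q\ge2$.

For $Q\ge42$, let $n=\lfloor Q/42\rfloor$ and modify Pippenger's graph as follows. Join each output to a new sink, and regard these sinks as the outputs. Delete all vertices that cannot reach an output. Replace each non-output vertex of out-degree $d$ by a directed path on $d$ vertices, each carrying one of the original outgoing edges. The first vertex of the path takes over the incoming edges and any input status. The result is an $n$-superconcentrator with out-degree at most two and at most $41n$ non-output vertices. For $Q\le41$, let $n=1$ and use a single edge.

Set $u=Q-n$. In both cases $n\ge Q/83$, so $u\le0.99Q$. After adding isolated vertices, identify the non-output vertices with $[u]$ and the outputs with $[Q]\setminus[u]$. Define
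$$E_j=\{j\}\cup\{\text{out-neighbors of }j\}\quad(j\le u),\qquad E_{u+j}=\{\text{input }j\}\quad(j\le n).$$

Let $H\supseteq[u]$ contain $\ell$ outputs, so that $|H|=u+\ell$. Join the first $\ell$ inputs to these outputs by disjoint paths. For $j\le\ell$, bag $u+j$ takes input $j$. A bag $j\le u$ takes the successor of $j$ if $j$ lies on a path, and takes $j$ otherwise. The chosen units are distinct and lie in $H$. Hence the sets $E_j$ form a 3-list plan with reserve $u$. □

In the two-customer instance, the third candidate recovers almost the whole gap. Withhold products 1 and 2, and sell the lists $\{1,2,i\}$ for $i=3,\dots,N$. The shortfall from $V^{\rm DA}$ drops from $N-2$ to $2$.

## 5. Short Lists Under Independent Demand

Example 1 relies on correlation: every displayed unit may sell, but they cannot all sell together. We now remove this feature. Define $g_k^{\rm ind}(\kappa)$ as in Definition 2, restricted to instances in which all $d_{i,t}$ are mutually independent and $Q\ge k^2$. The demands need not be identically distributed.

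THEOREM 3 **(Independent demand).** *For every $\kappa\in[0,1]$, $g_1^{\rm ind}(\kappa)=1+\kappa$. Moreover, there is an absolute constant $C'$ such that, for all $k\ge1$,*
$$\max\Big\{\kappa,\frac1{4k}\Big\}\ \le\ g_k^{\rm ind}(\kappa)\ \le\ \max\Big\{\kappa,\frac{C'}k\Big\}.$$

*Proof sketch.* Under independence, a DA policy must in effect keep one unit off display for each bag sold so far. Its advantage is that it can change these units from period to period. Before each period, we test whether our lists can be filled from the undisplayed units, and we skip the period if they cannot. The lists then need to work only with high probability for each fixed set, which a reserve of $O(Q/k)$ units achieves. The lower bounds use products that take turns having no demand. Section EC.3 contains the complete proof. □

## 6. Conclusion and Future Directions

We measured the worst-case cost of telling customers what a surprise bag might contain, for productwise profitable retailers without composition constraints. Two candidates give the same guarantee as one, and three give a better one. The premium then falls roughly as $(\ln k)/k$ until it reaches $\kappa$, where it stays.

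Several questions remain. We have not optimized the constant $0.99$, and we do not know $g_3$. For independent demands with $k<Q<k^2$, our only upper bound is Theorem 1. The plans in Lemma 1 come from the probabilistic method, and we give no efficient procedure for certifying one or for computing an optimal DA policy. Finally, Algorithm 1 can change the mix of products placed in bags, so composition constraints would require a further idea.

---

# E-Companion

## EC.1. Further Related Work

**Opaque and flexible products.** Gallego and Phillips [2004] and Zhu and Topaloglu [2024] study revenue management when a product can be served from a given set of alternatives. Fay and Xie [2015] compare early and late assignment. Elmachtoub et al. [2019] and Freund et al. [2023] use balls-into-bins arguments to show that a choice between two products balances inventory well. In our model, the retailer designs the alternatives online and must guarantee them against later regular sales. The closest work is Feng et al. [2026]. They simulate an IA policy within DA, and Algorithm 1 runs a simulation in the opposite direction. The policy in Lemma 3 is a uniform version of their static reservation.

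**Sparse flexibility.** For balanced systems with $n$ plants and products, Chou et al. [2011] use expanders with linearly many arcs to serve a $1-\varepsilon$ fraction of what full flexibility serves, for every demand realization. Chen et al. [2015] obtain a high-probability guarantee with $O(n\ln(1/\varepsilon))$ arcs. Asadpour et al. [2020] analyze chains under online arrivals. These guarantees allow some demand to go unserved. A list plan must instead fill every bag in every prefix, and it pays for this with withheld stock.

**Concentrators and dispersers.** Our union bounds follow the method of Pinsker [1973], and Lemma EC.1 is a standard instance of it. The averaging step in Section EC.2.2 is in the style of Kővári et al. [1954]. The scale $(\ln k)/k$ is familiar from dispersers [Radhakrishnan and Ta-Shma, 2000]. Encoding disjoint paths by matchings, as in Theorem 2, goes back to Ingleton and Piff [1973]. We use these tools to build plans that work for all prefixes and to obtain matching profit bounds through the second-order term.

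## EC.2. Proofs for Section 3

### EC.2.1. Proof of Lemma 1

The lists have the form $E_j=G_j\cup F_j$, where $G_j\subseteq[u]$ has at most $c$ elements, $F_j$ has $h$ elements, and $c+h=k$. We construct the two parts separately.

LEMMA EC.1. *Let $1\le m\le u\le Q$ and $c\ge2$ satisfy $e^2(Q/u)(m/u)^{c-2}\le1/2$. Then there are $G_1,\dots,G_Q\subseteq[u]$ of size at most $c$ such that $|\bigcup_{j\in J}G_j|\ge|J|$ whenever $|J|\le m$.*

*Proof.* Form each $G_j$ from $c$ independent uniform draws from $[u]$. If the conclusion fails, then some $\ell\le m$ of the sets lie in a common $\ell$-subset of $[u]$. This has probability at most
$$\sum_{\ell=1}^m\binom Q\ell\binom u\ell\Big(\frac\ell u\Big)^{c\ell}\le\sum_{\ell=1}^m\Big[e^2\,\frac Qu\Big(\frac\ell u\Big)^{c-2}\Big]^\ell\le\sum_{\ell=1}^m2^{-\ell}<1.\qquad\square$$

For the second part, let $1\le h\le Q$, $\gamma\triangleq h/Q$, and $n\triangleq\lfloor Q/h\rfloor$. Then
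$$1/2<\gamma n\le1<\gamma(n+1).$$
Split the positive integers into consecutive *blocks* of $n$ indices. Independently for each block, draw a uniformly random sequence of $n$ disjoint $h$-subsets of $[Q]$. This defines $F_1,F_2,\dots$. We say that an index set $J$ *misses* $W\subseteq[Q]$ if $F_j\cap W=\emptyset$ for all $j\in J$.

LEMMA EC.2. *Fix $W\subseteq[Q]$ with $|W|=\ell\ge1$, and $J\subseteq[B]$ with $|J|=B-\ell+1$. Let $\xi_\tau$ be $\gamma$ times the number of indices of $J$ in block $\tau$. Then*
$$\Pr[J\text{ misses }W]\le\prod\nolimits_\tau(1-\xi_\tau)^\ell.$$
*Moreover, every block $\tau$ contained in $[B]$ has $1-\xi_\tau\le\min\{1,\gamma\ell\}$.*

*Proof.* The sets indexed by $J$ in block $\tau$ have as their union a uniformly random subset of $[Q]$ of size $\xi_\tau Q$. This union avoids $W$ with probability at most $(1-\xi_\tau)^\ell$, and the blocks are independent. Since $J$ omits only $\ell-1$ indices of $[B]$, a block contained in $[B]$ has $\xi_\tau\ge\gamma(n-\ell+1)>1-\gamma\ell$. □

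LEMMA EC.3. *Let the sets $G_j$ be as in Lemma EC.1. Let $[u]\subseteq H\subseteq[Q]$, and let $H'\subseteq H$ have size $B$. If $E_1,\dots,E_B$ cannot be filled from $H$, then for some $1\le\ell\le B-m$, a set $J\subseteq[B]$ of size $B-\ell+1$ misses a set $W\subseteq H'$ of size $\ell$.*

*Proof.* By Hall's theorem, there is a set $J\subseteq[B]$ whose lists cover fewer than $|J|$ elements of $H$. Since $H\supseteq[u]$, Lemma EC.1 forces $|J|>m$. These lists leave at least $\ell\triangleq B-|J|+1$ elements of $H'$ uncovered. □

*Proof of Lemma 1.* If $Q\le k$, take $E_j=[Q]$ and $u=0$. Assume from now on that $Q>k$ and that $k$ is large.

**One condition for all prefixes.** The set $J$ in Lemma EC.3 omits only $\ell-1$ indices of $[B]$, and $B\ge\ell+m$. It therefore contains at least $m+1$ indices of $[\ell+m]$. Hence the lists form a plan unless the following event occurs for some $1\le\ell\le Q-m$:
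$$\mathcal E_\ell:\quad\text{some }J\subseteq[\ell+m]\text{ of size }m+1\text{ misses some }W\subseteq[Q]\text{ of size }\ell.$$

**Probability of failure.** Let $\lambda\triangleq\gamma m$ and $v\triangleq\gamma\ell$, and suppose that $\lambda\ge4$. Since $\binom{\ell+m}{\ell-1}\le(\ell+m)^\ell/\ell!$, the number of pairs $(W,J)$ is
$$\binom Q\ell\binom{\ell+m}{\ell-1}\le\Big[\frac{eQ}{\ell}\cdot\frac{e(\ell+m)}{\ell}\Big]^\ell=\Big[\frac{e^2h(v+\lambda)}{v^2}\Big]^\ell.\tag{EC.1}$$

Fix a pair and apply Lemma EC.2 with $B=\ell+m$. Since $m\ge2n$, the first two blocks lie in $[B]$, so each has $1-\xi_\tau\le\min\{1,v\}$. At most $B/n\le2(v+\lambda)$ other blocks meet $[B]$. Their values $\xi_\tau$ sum to at least $\lambda-2\ge\lambda/2$. Using $1-\xi\le e^{-\xi-\xi^2/2}$ on $[0,1]$ and the Cauchy–Schwarz inequality,
$$\prod\nolimits_\tau(1-\xi_\tau)\le\min\{1,v\}^2\exp\Big(2-\lambda-\frac{\lambda^2}{16(v+\lambda)}\Big).\tag{EC.2}$$
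Combining (EC.1) and (EC.2) gives
$$\Pr[\mathcal E_\ell]\le\big[e^4he^{-\lambda}\psi\big]^\ell,\qquad\psi\triangleq\frac{v+\lambda}{\max\{1,v\}^2}\exp\Big(-\frac{\lambda^2}{16(v+\lambda)}\Big).$$
If $v\ge\lambda$, the inequality $e^{-x}\le1/x$ gives $\psi\le64/\lambda^2$. If $v\le\lambda$, then $\psi\le2\lambda e^{-\lambda/32}=O(1/\lambda^2)$. Thus, for an absolute constant $C_1$,
$$\Pr[\mathcal E_\ell]\le\big[C_1ke^{-\lambda}/\lambda^2\big]^\ell.\tag{EC.3}$$

**Choice of parameters.** Let $\lambda_0\triangleq\ln k-2\ln\ln k+\ln(8C_1)$, and set
$$c=\lceil\sqrt k\rceil+2,\qquad h=k-c,\qquad m=\lceil\lambda_0Q/h\rceil,\qquad u=\big\lceil(15k)^{1/\sqrt k}\,m\big\rceil.$$
For large $k$, we have $\lambda\ge\lambda_0\ge\max\{4,\tfrac12\ln k\}$. The bracket in (EC.3) is then at most $1/2$. There are finitely many events $\mathcal E_\ell$, so their probabilities sum to less than one, and some choice of the sets $F_j$ avoids them all.

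Since $Q>k$ and $(15k)^{1/\sqrt k}\,k/h=1+O(\ln k/\sqrt k)$,
$$\frac uQ\le(15k)^{1/\sqrt k}\Big(\frac{\lambda_0}h+\frac1k\Big)+\frac1k=\frac{\lambda_0+O(1)}k.$$
In particular, $u\le Q$. Finally, $Q/u\le k$ and $(m/u)^{c-2}\le1/(15k)$. As $e^2/15<1/2$, Lemma EC.1 supplies the sets $G_j$. □

### EC.2.2. Proof of the Logarithmic Lower Bound in Theorem 1

*Proof.* Let $k$ be large, let $D\triangleq\lceil\ln^2k\rceil<k$, and fix $p$ with $0<p<1-(D/k)^{1/D}$. Consider $I(N,B,1)$ with $N=nk$ and $B=nD$ for a large integer $n$. Let $m\triangleq\lfloor pB\rfloor$.

Fix the seed of a $k$-list policy, and let $b$ and $U$ be as in Example 1. Add $B-b$ empty lists, so that there are $B$ lists. Let $D_i$ be the number of lists that contain product $i$. The average of the $D_i$ is at most $kB/N=D$.

Choose $m$ of the lists uniformly at random. Product $i$ is left uncovered with probability $\binom{B-D_i}{m}/\binom Bm$, which is nonincreasing and convex in the integer $D_i$. By Jensen's inequality, the expected fraction of uncovered products is at least
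$$\binom{B-D}{m}\Big/\binom Bm=\prod_{j=0}^{D-1}\frac{B-m-j}{B-j}\ \xrightarrow[n\to\infty]{}\ (1-p)^D>\frac Dk=\frac BN.$$
For large $n$, some $m$ lists therefore cover at most $N-B$ products. At least $m-(B-b)$ of them belong to real bags, so (4) gives $|U|\ge m-(B-b)$. By (3), $V^{\rm DA}-V^{(k)}\ge m$.

Since $V^{(k)}\le N+B$, we obtain $g_k(\kappa)\ge m/(N+B)$, which tends to $pD/(k+D)$. Let $p$ increase to its upper limit, and write $\Lambda\triangleq\ln(k/D)\le\sqrt D$. Using $1-e^{-x}\ge x-x^2/2$,
$$g_k(\kappa)\ge\frac{D(1-e^{-\Lambda/D})}{k+D}\ge\frac{\Lambda-1/2}{k+D}=\frac{\ln k-2\ln\ln k-O(1)}k.\qquad\square$$

## EC.3. Proof of Theorem 3

### EC.3.1. Upper Bounds

Proposition 1 gives $g_k^{\rm ind}(\kappa)\le1+\kappa$ for all $k$. By enlarging $C'$, we may therefore assume that $k$ is large. Use the lists $E_j=G_j\cup F_j$ of Section EC.2.1 with
$$h=\lfloor k/2\rfloor,\qquad c=k-h,\qquad m=\lceil40Q/h\rceil,\qquad u=2m.$$
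Then $u/Q=O(1/k)$ and $Q/u\le k$, so Lemma EC.1 applies. We fix the sets $G_j$ but keep the sets $F_j$ random.

LEMMA EC.4. *Suppose $Q\ge k^2$. For any fixed $H\supseteq[u]$ and $B\le|H|$, the sets $E_1,\dots,E_B$ can be filled from $H$ with probability at least $1-1/k$.*

*Proof.* Fix $H'\subseteq H$ of size $B$. We take a union bound over the pairs $(W,J)$ in Lemma EC.3. There are none unless $B>m$, so assume that $\beta\triangleq\gamma B\ge40$.

First let $\ell\le B/2$, and write $v=\gamma\ell$. There are at most $\binom B\ell^2\le(e\beta/v)^{2\ell}$ pairs. The first three blocks lie in $[B]$, and the values $\xi_\tau$ of the other blocks sum to at least $\beta/2-3$. By Lemma EC.2, these pairs contribute at most
$$\Big[e^5\beta^2e^{-\beta/2}\,\frac{\min\{1,v\}^3}{v^2}\Big]^\ell\le\Big[\frac{\min\{1,v\}}4\Big]^\ell\le\gamma\,\ell\,4^{-\ell}.$$
The sum over $\ell$ is at most $\gamma$.

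There are at most $4^B$ pairs with $\ell>B/2$. Each has $\gamma|J|\ge40$, and hence probability at most $e^{-\gamma|J|\ell}\le e^{-20B}$. Together they contribute at most $e^{-B}\le1/B\le\gamma$. The total is at most $2\gamma\le k/Q\le1/k$. □

**Policy construction.** Let $\pi$ be an optimal DA policy. Whenever $d_{i,t}$ is bounded, cap $x_{i,t}$ at its largest possible value. This changes no sale. By independence, after any history, all period-$t$ displays now sell out together with positive probability. Feasibility therefore requires $\pi$ to hold at least $B_t$ undisplayed units in period $t$.

Simulate Steps 1–3 of Algorithm 1, and call this the *virtual run*. Let $H_t$ be the set of units that it has neither sold before period $t$ nor displayed in period $t$. The virtual run sells and displays no more than $\pi$ does. Hence $H_t\supseteq[u]$ and $|H_t|\ge B_t$.

Call period $t$ *good* if $E_1,\dots,E_{B_t}$ can be filled from $H_t$. This can be checked before period-$t$ demand is observed. In a good period, our policy displays the same units as the virtual run and sells bags with lists $E_{B_{t-1}+1},\dots,E_{B_t}$. In any other period, it displays nothing and sells no bags.

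**Feasibility.** Our policy sells only units that the virtual run sells in the same period, so the units it must display are available. If no period is good, it has no bags to fill. Otherwise, let $t$ be the last good period. Every bag sold has index at most $B_t$, and no unit of $H_t$ is ever sold. All bags can therefore be filled.

**Profit.** The virtual run is independent of the sets $F_j$. Conditional on the entire virtual run, Lemma EC.4 shows that each period is good with probability at least $1-1/k$. By (1) and (2), the expected profit is at least
$$\Big(1-\frac1k\Big)\Big[\Big(1-\frac uQ\Big)A+Z\Big]-wQ\ \ge\ V^{\rm DA}-\Big(\frac uQ+\frac2k\Big)\max\{A,Z\}.$$
In the first case of Lemma 3, $V^{\rm DA}\le(1+\kappa)V^{(k)}$. In the second, $\max\{A,Z\}\le2V^{(k)}$, so $V^{\rm DA}\le(1+O(1/k))V^{(k)}$. □

### EC.3.2. Lower Bounds

**The instance.** Fix $N>k$, an integer $1\le\nu<N$, and $a\ge w$ with $a>0$. Let
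$$M\triangleq\binom N\nu,\qquad M'\triangleq\binom{N-1}\nu,\qquad\sigma\triangleq\binom{N-k}\nu\Big/M'.$$
Each of the $N$ products has $q_i=X_i=q$, where $q\ge\max\{M,k^2\}$. Let $Y=1$ and $T=\nu q$.

There is no demand in the first $T-M$ periods. The last $M$ periods are indexed by the $\nu$-subsets $P$ of the products. In period $P$, products in $P$ have no demand. Every other product independently has demand $q$ with probability $\delta$, and zero otherwise. Each product can thus be demanded in $M'$ periods.

Choose $R_i=R$ so that $R(1-(1-\delta)^{M'})=a$. Then Assumption 1 holds and $R>1$ for small $\delta$. Also, $a_\delta\triangleq R\delta M'\to a$ as $\delta\to0$.

**A DA policy.** Sell one bag in every period. In period $P$, display all units of the products outside $P$, provided that no regular sale has yet occurred. After the first period with a regular sale, display nothing. At least $\nu q=T$ units always remain, so this policy is feasible. As $\delta\to0$, its expected profit tends to $(a-w)Nq+\nu q$.

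**Any $k$-list policy.** Fix the policy's seed. Suppose it sells $b\le\nu q$ bags in the first $T-M$ periods, and let $b_P$ be the number of these whose lists are disjoint from $P$. Each list avoids at least $\binom{N-k}\nu$ of the sets $P$, so $\sum_Pb_P\ge\sigma M'b$.

In period $P$, all displayed units of products outside $P$ may sell together. The policy can therefore display at most $(N-\nu)q-b_P$ such units. Each contributes $R\delta$ to $A$, and $M(N-\nu)=M'N$. Since at most $b+M$ bags are sold in total, the expected profit is at most
$$a_\delta(Nq-\sigma b)+b+M-wNq\ \le\ (a_\delta-w)Nq+\nu q(1-a_\delta\sigma)^++M.$$

**Choice of parameters.** Let $\delta\to0$, divide by $q$, and let $q\to\infty$. Then $g\triangleq g_k^{\rm ind}(\kappa)$ satisfies
$$(a-w)N+\nu\le(1+g)\big[(a-w)N+\nu(1-a\sigma)^+\big].$$
Three choices give the three lower bounds.

- For $k=1$, take $a=1$ and $\nu=N-1$. Then $\sigma=1$, and letting $N\to\infty$ gives $g\ge1/(1-w)=1+\kappa$.
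- For $w>0$, take $a=w$ and $\nu=1$. As $N\to\infty$, $\sigma=(N-k)/(N-1)\to1$. Hence $1\le(1+g)(1-w)$, that is, $g\ge\kappa$.
- For any $w$, take $a=2$, $\nu=1$, and $N=2k$. Then $a\sigma\ge1$, so $g\ge1/(2k(2-w))\ge1/(4k)$. □
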